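\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\vd}{\mathsf{d}}
\newcommand{\LM}{\mathcal{L}_{M,m}}
\newcommand{\LD}{\mathcal{L}_{D,h}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\Mp}{\mathcal{M}_+}

\begin{document}

\title{Partial Wasserstein Duality via\\ a Two-Point Metric Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
This paper gives a short proof of the Kantorovich--Rubinstein (KR) duality for
the \emph{partial Wasserstein-1} (PW) discrepancies, the main theoretical
result of Wang, Xue, Lei, J\"ornsten and Xia. The proof rests on one
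observation: once two points are added to the ground space at suitable
distances, a PW discrepancy is, up to an explicit constant, an ordinary
Wasserstein-1 distance for a true metric. Restricting an ordinary optimal
potential to the original space then solves the partial dual problem. The mass
type and the distance type are treated together, and the existence of a
potential needs no separate argument. Differentiability and the gradient
formula are read off from the dual. The classical balanced duality is also
proved, so no result on optimal transport is assumed.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{P}{artial} distribution matching aligns part of one measure with
part of another, so that outliers can be left unmatched. Wang et
al.~\cite{wang} do this by minimizing a partial Wasserstein-1 (PW) discrepancy,
in which either the matched mass or a distance threshold is prescribed. Their
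algorithm relies on two theorems, one for each type. The theorems express the
discrepancy as a maximum over a single bounded Lipschitz function, and compute
its gradient from a maximizer. The mass-type statement is their main result.

Existing proofs of this Kantorovich--Rubinstein (KR) duality start from a
general duality theorem and then have more to do. They must turn two potentials
into one or exchange an infimum with a supremum, and they must show that the
supremum is attained~\cite{wang,ncg22,ncg23}. The familiar reduction of the
mass-type problem to a balanced one by dummy points does not remove this work,
because its cost is not a metric.

Our idea is to allow transport between the dummy points, which that reduction
forbids. This is harmless, since it only increases the matched mass, and the
mass constraint is a lower bound. The cost can then be chosen to be a metric,
and the Lipschitz inequalities involving the two new points are exactly the
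constraints of the partial dual problem.

The contributions are as follows.
\begin{itemize}
\item[-] We obtain both KR forms, with optimal plans and potentials, from one
application of the balanced KR theorem followed by a restriction.
\item[-] We prove the differentiability statements for both types by one
argument on the dual side. This also avoids a faulty estimate in the original
proof.
\end{itemize}
Together these give Theorems~1 and~2 of~\cite{wang} in full. Apart from basic
integration theory, we use only the theorems of Hahn--Banach, Riesz,
Arzel\`a--Ascoli and Rademacher. The first three serve only to reprove the
classical balanced theorem.

Sec.~\ref{sec:related} compares earlier proofs, and Sec.~\ref{sec:prelim} fixes
the definitions. Sec.~\ref{sec:method} states the theorems and constructs the
extension, and Sec.~\ref{sec:conclusion} concludes. All proofs are in
Appx.~\ref{app}.

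\section{Related Works}
\label{sec:related}

\subsection{Duality for Partial Transport}
Partial transport was studied by Caffarelli and McCann~\cite{cm} and
Figalli~\cite{figalli}. The distance-type KR form is known in several
versions~\cite{hanin,pr,lellmann,sw}. For the mass type, Wang et
al.~\cite{wang} compute a two-potential Fenchel--Rockafellar dual, compare it
with the distance-type dual, and insert the KR form from~\cite{lellmann,sw}.
They then construct a potential by modifying a maximizing sequence until it is
bounded.

Nietert, Cummings and Goldfeld proved an equivalent mass-type formula for
probability measures, and for more general costs, in two ways. The
first~\cite{ncg22} shows that removing mass is equivalent to adding mass, and
then combines Kantorovich duality with Sion's minimax theorem. That paper also
treats asymmetric removal. The second~\cite{ncg23} is the closest to our proof.
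It applies Kantorovich duality to an augmented cost $\bar c$ that takes the
value $+\infty$, analyzes the $\bar c$-concave functions, and obtains
maximizers by a compactness and semicontinuity argument.

The balanced KR theorem is a special case of the mass-type theorem, so every
proof must contain it or cite a result that yields it. Beyond this special
case, our proof only counts masses and reads off three Lipschitz inequalities.
It uses no conjugate functionals, minimax theorem or analysis of a nonmetric
cost, and no further limiting argument.

\subsection{Dummy Points}
Storing unmatched mass at an auxiliary point is an established
device~\cite{guittet,cm}. For the distance type, a one-point extension that is
a metric appears in Heinemann, Klatt and Munk~\cite{hkm}, following
Guittet~\cite{guittet}. It builds the threshold into a truncated metric,
whereas the mass-type dual has the threshold as an unknown. For the discrete
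mass-type problem, Chapel, Alaya and Gasso~\cite{chapel} add one dummy point to
each measure. They charge $\xi$ between a dummy point and a real point, and
$2\xi+A$ between the dummy points, with $A>0$ chosen to keep that route unused.

We take the dummy masses and the shape of the cost from~\cite{chapel}. Our
change is the sign of $A$. Any $A>0$ violates the triangle inequality. For
large $\xi$, the choices $A=0$ and $A=-h$ satisfy it, and they give the mass
type and the distance type respectively.

\subsection{Gradients of Transport Costs}
The gradient formula of~\cite{wang} extends the one for the Wasserstein GAN
(WGAN)~\cite{wgan}. It is an instance of the envelope argument~\cite{ms}, which
we also use. The formula is asserted only where both of its sides exist. This
proviso matters already for WGAN, as Houdard et al.~\cite{houdard} showed.

\section{Preliminaries on PW Discrepancies}
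\label{sec:prelim}
Throughout, $(\Omega,\vd)$ is a nonempty compact metric space. We write
$\Mp(\Omega)$ for its finite nonnegative Borel measures and $\Lip(\Omega)$ for
its real $1$-Lipschitz functions. Fix $\alpha,\beta\in\Mp(\Omega)$ with total
masses $m_\alpha,m_\beta$. A measure $\pi\in\Mp(\Omega\times\Omega)$ has
marginals $\pi_1,\pi_2$ and total mass $|\pi|$. The partial plans of mass at
least $m$ form the set
\[
\Gamma_m=\{\pi\in\Mp(\Omega\times\Omega):\
\pi_1\le\alpha,\ \pi_2\le\beta,\ |\pi|\ge m\}.
\]
For $0\le m\le\min(m_\alpha,m_\beta)$ and $h\ge0$, the mass-type and
distance-type discrepancies are
\[
\LM(\alpha,\beta)=\inf_{\pi\in\Gamma_m}\int\vd\,d\pi,
\qquad
\LD(\alpha,\beta)=\inf_{\pi\in\Gamma_0}\Bigl(\int\vd\,d\pi-h|\pi|\Bigr).
\]
When $m=m_\alpha=m_\beta$, the elements of $\Gamma_m$ are the \emph{couplings}
of $\alpha$ and $\beta$, and $\LM$ is the Wasserstein-1 distance $\W$.

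The upper bound on $m$ excludes only infeasible problems. For larger $m$, the
set $\Gamma_m$ is empty, and the objective in~\eqref{eq:M} below is unbounded
along $f\equiv0$ or $f\equiv-h$ as $h\to\infty$. Both values are then
$+\infty$.

\section{The Proposed Approach}
\label{sec:method}

\subsection{Problem Formulation}
In the matching problem the second measure depends on a parameter $\theta$ in
an open set $\Theta\subseteq\mathbb{R}^p$. It is the push-forward
$\beta_\theta=(\T_\theta)_\#\beta'$ of a measure $\beta'\in\Mp(\Omega')$ of
mass $m_\beta$, where $\Omega'$ is a compact metric space and
$\T_\theta:\Omega'\to\Omega$ is a Borel map.

\begin{assumption}
\label{ass}
Each point of $\Theta$ has a neighborhood $U$ and a constant $\Delta$ such that
$\vd(\T_\theta(y),\T_{\theta'}(y))\le\Delta\|\theta-\theta'\|$ for all
$\theta,\theta'\in U$ and $y\in\Omega'$.
\end{assumption}

This is implied by Assumption~1 of~\cite{wang}, which also asks for Lipschitz
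dependence on $y$. We prove the following two theorems of~\cite{wang}. A
maximizing function in either one is called a \emph{potential}.

\begin{theorem}[Distance type]
\label{thm:D}
We have
\begin{equation}
\label{eq:D}
\LD(\alpha,\beta)=\max_{\substack{f\in\Lip(\Omega)\\ -h\le f\le0}}
\int f\,d(\alpha-\beta)-hm_\beta,
\end{equation}
and the maximum is attained. Under Assumption~\ref{ass}, the function
$L(\theta)=\LD(\alpha,\beta_\theta)$ is locally Lipschitz, hence continuous and
differentiable almost everywhere. For every potential $f^*$ of
$(\alpha,\beta_\theta)$,
\begin{equation}
\label{eq:grad}
\nabla L(\theta)=-\int_{\Omega'}\nabla_\theta(f^*\circ\T_\theta)\,d\beta'
\end{equation}
whenever both sides are defined.
\end{theorem}

\begin{theorem}[Mass type]
\label{thm:M}
We have
\begin{equation}
\label{eq:M}
\LM(\alpha,\beta)=\max_{\substack{f\in\Lip(\Omega),\ h\ge0\\ -h\le f\le0}}
\int f\,d(\alpha-\beta)+h(m-m_\beta),
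\end{equation}
and the maximum is attained. Under Assumption~\ref{ass}, all the remaining
conclusions of Theorem~\ref{thm:D} hold for
$L(\theta)=\LM(\alpha,\beta_\theta)$.
\end{theorem}

In~\eqref{eq:grad} the function $f^*$ is held fixed. Both sides are defined
when $L$ is differentiable at $\theta$ and, for $\beta'$-almost every $y$, so
is $\theta'\mapsto f^*(\T_{\theta'}(y))$.

\subsection{Duality via a Two-Point Extension}
\label{sec:ext}
Fix $m$ and $h$ as in Sec.~\ref{sec:prelim}. The mass type will be the case
$h=0$, and the distance type the case $m=0$. Choose $R$ with
$2R>\max(h,\operatorname{diam}\Omega)$. Let
$\widehat\Omega=\Omega\sqcup\{s,t\}$, and extend $\vd$ symmetrically, with zero
diagonal, by
\begin{equation}
\label{eq:metric}
\vd(x,s)=\vd(x,t)=R\quad(x\in\Omega),\qquad \vd(s,t)=2R-h.
\end{equation}
Every new triangle has two sides of length $R$ and a third of length at most
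$2R$. Thus $\widehat\Omega$ is a compact metric space. On it, the measures
\begin{equation}
\label{eq:measures}
\widehat\alpha=\alpha+(m_\beta-m)\delta_s,\qquad
\widehat\beta=\beta+(m_\alpha-m)\delta_t
\end{equation}
are nonnegative and have the same mass. Appx.~\ref{app:KR} solves the partial
problem by restricting an optimal coupling and an optimal potential for
$\W(\widehat\alpha,\widehat\beta)$.

\subsection{Connections with WGAN}
The proof shows in particular that
\[
\W(\widehat\alpha,\widehat\beta)-R(m_\alpha+m_\beta-2m)=
\begin{cases}
\LM(\alpha,\beta)&\text{if }h=0,\\
\LD(\alpha,\beta)&\text{if }m=0.
\end{cases}
\]
Wang et al.\ note that the WGAN objective is a special case of theirs.
Conversely, this identity makes their objective a WGAN objective on
$\widehat\Omega$. The threshold optimized in~\eqref{eq:M} records the
difference between the values of the critic at the two new points.

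\section{Conclusion}
\label{sec:conclusion}
Both PW dualities follow from the classical KR theorem on a space with two
extra points, and the differentiability statements follow from the dual forms.
The construction needs the cost to be a bounded metric, as it is
in~\cite{wang}. It does not cover the more general costs or the unbounded
spaces of~\cite{ncg23}.

\appendices
\section{Theoretical Results}
\label{app}
Appx.~\ref{app:KR} proves the duality. Appx.~\ref{app:pot} records a
consequence for potentials, which the theorems do not need.
Appx.~\ref{app:diff} treats differentiability and completes the proofs.

\subsection{KR Duality}
\label{app:KR}
We begin with the balanced theorem. Neither the statement nor the Hahn--Banach
argument is new; see~\cite{edwards,dudley}.

\begin{lemma}[Kantorovich--Rubinstein]
\label{lem:KR}
Let $(X,\vd)$ be a nonempty compact metric space, and let $\mu,\nu\in\Mp(X)$
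have the same mass $M$. There are a coupling $\gamma$ of $\mu,\nu$ and a
function $F\in\Lip(X)$ such that
\[
\int\vd\,d\gamma=\W(\mu,\nu)=\int F\,d(\mu-\nu).
\]
\end{lemma}

\begin{proof}
The integral $\int F\,d(\mu-\nu)$ is unchanged by adding a constant to $F$. By
Arzel\`a--Ascoli it therefore attains a maximum $S$ on $\Lip(X)$. Integrating
$F(x)-F(y)\le\vd(x,y)$ shows that every coupling costs at least $S$. It remains
to find one that costs at most $S$.

For $c\in C(X\times X)$, let
\[
q(c)=\inf\Bigl\{\int v\,d\nu-\int u\,d\mu:\ u,v\in C(X),\
v(y)-u(x)\ge c(x,y)\ \text{for all }x,y\Bigr\}.
\]
Each admissible pair has $\min v-\max u\ge\min c$, and $(u,v)=(0,\max c)$ is
admissible. Hence $M\min c\le q(c)\le M\max c$. Admissible pairs can be added
and scaled by positive numbers, so $q$ is sublinear. Hahn--Banach gives a
linear functional $\ell\le q$ with $\ell(-\vd)=q(-\vd)$. Since $\ell(c)\le0$
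whenever $c\le0$, the Riesz theorem represents $\ell$ by some
$\gamma\in\Mp(X\times X)$.

Applying $\ell\le q$ to the two functions $\pm(v(y)-u(x))$ gives
$\int(v(y)-u(x))\,d\gamma=\int v\,d\nu-\int u\,d\mu$ for all $u,v\in C(X)$. So
$\gamma$ is a coupling, and its cost is
\[
-q(-\vd)=\sup\Bigl\{\int u\,d\mu-\int v\,d\nu:\
u(x)-v(y)\le\vd(x,y)\ \text{for all }x,y\Bigr\}.
\]
For any such pair, $G(x)=\min_y\,(v(y)+\vd(x,y))$ is $1$-Lipschitz and
satisfies $u\le G\le v$. Thus
$\int u\,d\mu-\int v\,d\nu\le\int G\,d(\mu-\nu)\le S$.
\end{proof}

To treat both discrepancies at once, fix $0\le m\le\min(m_\alpha,m_\beta)$ and
$h\ge0$, and define
\begin{gather*}
P(\pi)=\int\vd\,d\pi-h(|\pi|-m),\qquad
J(f,k)=\int f\,d(\alpha-\beta)+k(m-m_\beta),\\
\mathcal{A}_h=\{(f,k)\in\Lip(\Omega)\times\mathbb{R}:\ k\ge h,\ -k\le f\le0\}.
\end{gather*}

\begin{proposition}[Joint KR form]
\label{prop:KR}
We have $\min_{\Gamma_m}P=\max_{\mathcal{A}_h}J$, and both extrema are
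attained.
\end{proposition}

\begin{proof}
For $\pi\in\Gamma_m$ and $(f,k)\in\mathcal{A}_h$, expanding the right-hand side
verifies that
\begin{equation}
\label{eq:gap}
\begin{split}
P(\pi)-J(f,k)={}&\int\bigl(\vd(x,y)-f(x)+f(y)\bigr)\,d\pi
+\int(-f)\,d(\alpha-\pi_1)\\
&+\int(f+k)\,d(\beta-\pi_2)+(k-h)(|\pi|-m).
\end{split}
\end{equation}
All four terms are nonnegative. It therefore suffices to find feasible $\pi$
and $(f,k)$ with $P(\pi)=J(f,k)$. Take $\gamma$ and $F$ from
Lemma~\ref{lem:KR}, applied to the metric~\eqref{eq:metric} and the
measures~\eqref{eq:measures}. Write $K=R(m_\alpha+m_\beta-2m)$.

\emph{The plan.} Let $\pi$ be the restriction of $\gamma$ to
$\Omega\times\Omega$, so that $\pi_1\le\alpha$ and $\pi_2\le\beta$. The measure
$\gamma$ is concentrated on $(\Omega\cup\{s\})\times(\Omega\cup\{t\})$, and its
marginals force
\[
\gamma(\Omega\times\{t\})=m_\alpha-|\pi|,\qquad
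\gamma(\{s\}\times\Omega)=m_\beta-|\pi|,\qquad
\gamma(\{(s,t)\})=|\pi|-m.
\]
The last mass is nonnegative, so $\pi\in\Gamma_m$. By~\eqref{eq:metric},
\begin{equation}
\label{eq:plan}
\int\vd\,d\gamma
=\int\vd\,d\pi+R(m_\alpha+m_\beta-2|\pi|)+(2R-h)(|\pi|-m)=P(\pi)+K.
\end{equation}

\emph{The potential.} Add a constant to $F$ so that $F(t)=-R$. Put
$f=F|_\Omega$ and $k=R-F(s)$. For $x\in\Omega$, the Lipschitz inequalities
\[
F(x)-F(t)\le R,\qquad F(s)-F(x)\le R,\qquad F(s)-F(t)\le2R-h
\]
read $f(x)\le0$, $f(x)\ge-k$ and $k\ge h$. So $(f,k)\in\mathcal{A}_h$.
By~\eqref{eq:measures},
\begin{equation}
\label{eq:potential}
\int F\,d(\widehat\alpha-\widehat\beta)
=\int f\,d(\alpha-\beta)+(R-k)(m_\beta-m)+R(m_\alpha-m)=J(f,k)+K.
\end{equation}
The left-hand sides of~\eqref{eq:plan} and~\eqref{eq:potential} are equal by
the choice of $\gamma$ and $F$. Hence $P(\pi)=J(f,k)$.
\end{proof}

\subsection{Properties of the Potentials}
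\label{app:pot}
At an optimum, each term of~\eqref{eq:gap} vanishes. This recovers the flatness
of potentials on the unmatched mass, found in~\cite[Lemma~4]{wang}
and~\cite{ncg22}.

\begin{corollary}
Let $\pi$ and $(f,k)$ be any optimizers in Proposition~\ref{prop:KR}. Then
$f(x)-f(y)=\vd(x,y)$ holds $\pi$-almost everywhere, $f=0$ holds
$(\alpha-\pi_1)$-almost everywhere, and $f=-k$ holds $(\beta-\pi_2)$-almost
everywhere.
\end{corollary}

\subsection{Differentiability}
\label{app:diff}

\begin{proposition}[Envelope argument]
\label{prop:diff}
Suppose that Assumption~\ref{ass} holds and that, for a fixed set
$\mathcal{S}\subseteq\Lip(\Omega)\times\mathbb{R}$ and all $\theta\in\Theta$,
\[
L(\theta)=\max_{(f,c)\in\mathcal{S}}G_{f,c}(\theta),\qquad
G_{f,c}(\theta)=c-\int f\circ\T_\theta\,d\beta'.
\]
Then $L$ is locally Lipschitz and differentiable almost everywhere. For every
maximizer $(f^*,c^*)$ at $\theta$, formula~\eqref{eq:grad} holds whenever both
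sides are defined.
\end{proposition}

\begin{proof}
With $U$ and $\Delta$ as in Assumption~\ref{ass}, every $f\in\Lip(\Omega)$
satisfies
\begin{equation}
\label{eq:lip}
|f(\T_\theta(y))-f(\T_{\theta'}(y))|\le\Delta\|\theta-\theta'\|
\qquad(\theta,\theta'\in U,\ y\in\Omega').
\end{equation}
So all the $G_{f,c}$ are $m_\beta\Delta$-Lipschitz on $U$, and so is their
maximum $L$. By Rademacher's theorem, $L$ is differentiable almost everywhere.

Suppose that both sides of~\eqref{eq:grad} are defined at $\theta$.
By~\eqref{eq:lip} and dominated convergence, the partial derivatives of
$G_{f^*,c^*}$ at $\theta$ exist and form the right-hand side
of~\eqref{eq:grad}. The function $L-G_{f^*,c^*}$ is nonnegative and vanishes at
$\theta$, so its partial derivatives there are zero. This is~\eqref{eq:grad}.
\end{proof}

\noindent\textbf{Remark.} The proof of~\cite[Proposition~7]{wang} instead
bounds the $\W$ distance between the transported parts of $\beta_\theta$ and
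$\beta_{\theta'}$ by $\W(\beta_\theta,\beta_{\theta'})$. That bound can fail.
Take $\alpha=\delta_0$, $\beta_\theta=\delta_{\theta-1}+\delta_{\theta+1}$ and
$m=1$. For small $\varepsilon>0$, the transported parts at
$\theta=\pm\varepsilon$ are at distance $2-2\varepsilon$, while
$\W(\beta_\varepsilon,\beta_{-\varepsilon})=4\varepsilon$. The dual argument
does not compare transported parts.

\medskip
The two theorems now follow.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:D}}]
Take $m=0$ in Proposition~\ref{prop:KR}. Then $\min P=\LD(\alpha,\beta)$ and
$J(f,k)=\int f\,d\alpha-\int(f+k)\,d\beta$. Given a maximizer $(f,k)$, put
$g=\max(f,-h)$. We have $(g,h)\in\mathcal{A}_h$, $g\ge f$ and $g+h\le f+k$, so
$J(g,h)\ge J(f,k)$. The maximum is thus attained with $k=h$, which
proves~\eqref{eq:D}. Since $\beta_\theta$ has mass $m_\beta$ for every
$\theta$, Proposition~\ref{prop:diff} applies to the pairs
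$(f,\int f\,d\alpha-hm_\beta)$ with $f$ feasible in~\eqref{eq:D}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:M}}]
Take $h=0$ in Proposition~\ref{prop:KR}, and then rename $k$ as $h$. This
is~\eqref{eq:M}, with the maximum attained. Proposition~\ref{prop:diff} applies
to the pairs $(f,\int f\,d\alpha+h(m-m_\beta))$ with $(f,h)$ feasible
in~\eqref{eq:M}.
\end{proof}

\end{document}
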